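# Tight Bounds on the Number of Hash Tables for Locality-Sensitive Hashing under $l_p$ Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an absolute constant factor, the best collision probabilities of a data-independent locality-sensitive hash family under the $l_p$ norm. The result covers every $p\in(0,2]$ and every approximation factor $c>1$.

Suppose that far pairs collide with probability at most $1/n$, and that the dimension is at least a large constant times $c^p\ln^4 n$. If near pairs collide with probability at least $p_1$, then the smallest possible value of $1/p_1$, which is the number of hash tables, is

$$\Theta\Big(n^{\rho}\big(1+(p-1)_+\sqrt{\rho\ln n}\,\big)^{1-\rho}\Big),\qquad \rho=1/c^p .$$

Thus the lower bound $n^\rho$ of O'Donnell, Wu and Zhou can be attained up to a constant factor exactly when $p\le1$. Our lower bound also holds for filters and dependent tables, provided that data and queries are treated alike. For $p>1$ it is matched by $p$-stable projections followed by buckets with soft edges. We do not bound the time needed to evaluate these hash functions.

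## 1. INTRODUCTION

Locality-sensitive hashing (LSH) [9] answers near neighbor queries by storing a data set of $n$ points in several hash tables. Each table is made selective enough that a far point meets the query with probability about $1/n$. If a near point then meets the query with probability $p_1$, about $1/p_1$ tables are needed. This number governs both the space and the query time.

Datar, Immorlica, Indyk and Mirrokni [6] gave a scheme for all $l_p$ norms with $p\in(0,2]$. It projects onto $p$-stable vectors and cuts each projection into intervals. They showed that exponents arbitrarily close to $\max(1/c^p,1/c)$ are achievable, a bound that changes form at $p=1$.

Later work suggested that this change was an artifact of the scheme. Andoni and Indyk [1] obtained the exponent $1/c^2+o(1)$ for $l_2$. This gives $1/c^p+o(1)$ for $l_p$, because the distance $\|x-y\|_p^{p/2}$ embeds in Hilbert space (see [14] for a direct approach). O'Donnell, Wu and Zhou [15], improving on [13], proved the lower bound $1/c^p-o(1)$.

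In this paper we show that the optimum itself changes at $p=1$. Our results are as follows.

- For fixed $p\in(1,2]$ and $c>1$, in dimension at least a large constant times $\ln^4n$, every data-independent family needs $\Omega(n^\rho(\ln n)^{(1-\rho)/2})$ tables, where $\rho=1/c^p$. For $p\le1$, $n^\rho$ tables suffice.
- The bound is attained by keeping the projections of [6] and replacing the intervals by a window that vanishes to order $p-1$ at its ends.
- The two bounds match uniformly in $p$, $c$ and $n$. For fixed $c$, the transition takes place when $p-1$ is of order $1/\sqrt{\ln n}$.

To our knowledge, no lower bound exceeding $n^{\rho}$ by an unbounded factor has been published for any $p\le2$. Two earlier lines of work are the closest.

Andoni et al. [2] bound $p_1$ for a given far collision probability on the Euclidean sphere, using isoperimetry. Their far points are nearly orthogonal, which leads to the smaller limiting exponent $1/(2c^2-1)$.

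Charikar [5] observed that non-collision probabilities obey the triangle inequality. Gorodissky and Wagner [8, Theorem C.1] show that $\exp(-\|x-y\|_p^p)$ is not exactly a collision probability when $p>1$. We determine how much this obstruction costs when only two thresholds on the distance are prescribed.

The lower bound is the main contribution. It starts from the log-convexity argument of [15], applied to two random walks at once, with steps of length one and two. If $n^\rho$ were nearly attained, a smoothed bucket would lose $2^p$ times as much in a long step as in a short one. For an indicator function the ratio is at most $2$. We show that the excess $2^p-2$ forces the smoothed bucket to spread over about $(p-1)\sqrt{\rho\ln n}$ orders of magnitude. Only a bounded number of these help near pairs to collide.

### 1.1 Notations and problem definitions

We write $l_p^d$ for $\mathbb R^d$ with distance $\|x-y\|_p$, and $z_+=\max(z,0)$. A pair is *near* if its distance is at most $1$, and *far* if its distance exceeds $c$. Throughout, $\rho=1/c^p$ and

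$$L^*=n^{\rho}\big(1+(p-1)_+\sqrt{\rho\ln n}\,\big)^{1-\rho}.$$

From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 2. LOCALITY-SENSITIVE HASHING

**DEFINITION 1.** *A distribution on functions $h$ with domain $l_p^d$ is $(p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]$ is at least $p_1$ for near pairs and at most $p_2$ for far pairs.*

*More generally, an assignment of sets $S_x$ of measure $1$, in a space with measure $\mu$, is $(p_1,p_2)$-sensitive if $\mu(S_x\cap S_y)$ satisfies the same bounds.*

A hash family gives such an assignment: let $S_x$ consist of the pairs $(h,h(x))$.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $p\in(0,2]$, $c>1$, $n\ge2$ and $d\ge Cc^p\ln^4n$. Then every $(p_1,1/n)$-sensitive assignment for $l_p^d$, and in particular every such hash family, has $1/p_1=\Omega(L^*)$.*

**THEOREM 2.** *For all $p\in(0,2]$, $c>1$, $n\ge2$ and $d\ge1$, there is a $(p_1,1/n)$-sensitive hash family for $l_p^d$ with $1/p_1=O(L^*)$.*

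Theorem 1 does not require independent tables. Consider any data-independent random rule that sends each point, whether data or query, to a set of buckets. Suppose that:

- each point uses at most $L$ buckets in expectation;
- a far pair shares at most $L/n$ buckets in expectation;
- a near pair shares a bucket with probability at least $1/2$.

Let $S_x$ consist of the pairs (random outcome, bucket of $x$), divide the measure by $L$, and pad each $S_x$ with private elements. The result is $(1/(2L),1/n)$-sensitive. Hence $L=\Omega(L^*)$ in the dimensions covered by Theorem 1.

The theorems also give the rate of convergence of the exponent. Fix $p\in(1,2]$ and $c>1$. Among families with $p_2=e^{-t}$ in dimension at least $Cc^pt^4$, the best value of $\ln(1/p_1)/\ln(1/p_2)$ is

$$\rho+(1-\rho)\frac{\ln t}{2t}+O_{p,c}(1/t)\qquad(t\to\infty).$$

## 3. AN OPTIMAL LSH SCHEME

In this section we prove Theorem 2.

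The case $p\le1$ follows from random binning [16]. For $s>0$, the function $e^{-st^p}$ is convex on $[0,\infty)$ and decreases from $1$ to $0$. It is therefore a mixture of the functions $(1-t/r)_+$. Cut each coordinate independently into randomly shifted intervals, with width $r$ drawn from this mixture. The collision probability is $\exp(-s\|x-y\|_p^p)$, and $s=\rho\ln n$ gives $1/p_1=n^\rho$.

For the rest of the section, $1<p\le2$.

### 3.1 Hash family

Let $a_1,\dots,a_k\in\mathbb R^d$ have independent $p$-stable entries with characteristic function $e^{-|\omega|^p}$. As in [6], we first project, mapping $x$ to

$$\bar x=(s/k)^{1/p}(a_1\cdot x,\dots,a_k\cdot x).$$

Let $\psi(y)$ be proportional to $\min(y,1-y)_+^{\,p-1}$, with $\int\psi^2=1$. Put $\Psi(y)=\prod_{j\le k}\psi(y_j)^2$.

We round $\bar x$ by correlated sampling [10]. Take a unit-rate Poisson process of triples $(z,v,\text{time})$ in $\mathbb R^k\times(0,\infty)^2$. The hash value of $x$ is the earliest triple with $v<\Psi(\bar x-z)$.

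Given the projections, $x$ and $y$ collide with probability $V/(2-V)\in[V/2,V]$, where

$$V=\int\min\big(\Psi(\bar x-z),\Psi(\bar y-z)\big)\,dz .$$

### 3.2 Collision probabilities

Let $\theta$ be a standard Cauchy variable, so that $E e^{i\theta z}=e^{-|z|}$. Then $\min(a^2,b^2)=E_\theta[a^{1+i\theta}b^{1-i\theta}]$ for $a,b\ge0$.

Write $\psi_\theta=\psi^{1+i\theta}$, and let $\hat\psi_\theta$ be its unitary Fourier transform. With $t=s\|x-y\|_p^p$, stability and independence give

$$E\,V=E_\theta\Big(\int|\hat\psi_\theta(\omega)|^2e^{-t|\omega|^p/k}\,d\omega\Big)^k .$$

This decreases with $t$. As $k\to\infty$, it tends by dominated convergence to $E_\theta e^{-t\mathcal E(\theta)}$, where $\mathcal E(\theta)=\int|\omega|^p|\hat\psi_\theta|^2$. The following estimate is proved in Appendix B.

**LEMMA 1.** *For some $\sigma=O(p-1)$ and all $\theta$,*
$$0<\mathcal E(0)\le\mathcal E(\theta)\le(1+\sigma^2\theta^2)\,\mathcal E(0)<\infty .$$

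Absorb $\mathcal E(0)$ into $s$. The limit of $E\,V$ then has the form $e^{-t}\varphi(t)$, where $\varphi$ is continuous and non-increasing, $\varphi(0)=1$, and

$$\varphi(t)\ge E_\theta e^{-t\sigma^2\theta^2}=\Omega\big(1/(1+\sigma\sqrt t)\big).$$

Choose $s$ so that $e^{-c^ps}\varphi(c^ps)=1/(2n)$. Then $s\le\rho\ln(2n)$, and

$$e^{-s}\varphi(s)=(2n)^{-\rho}\varphi(c^ps)^{-\rho}\varphi(s)\ge(2n)^{-\rho}\varphi(s)^{1-\rho}=\Omega(1/L^*).$$

For large enough $k$, the values of $E\,V$ at distances $1$ and $c$ are within a factor $2$ of their limits. Monotonicity covers all other distances. This proves Theorem 2. ∎

## 4. THE LOWER BOUND

In this section we derive Theorem 1 from an inequality about two random walks, which is proved in Appendix A. Since $p_1\le1$, we may assume that $n$ exceeds a large absolute constant.

### 4.1 Two random walks

Set

$$\epsilon=1/\ln n,\qquad R=2\ln^3n,\qquad \Lambda=c^p(1+\epsilon)/(1-\epsilon)^2 .$$

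Consider the grid $\{0,\dots,M-1\}^d$, scaled by $(4R(1+\epsilon))^{-1/p}$, and identify it with the group $\mathbb Z_M^d$.

For a nonempty subset $K$ of the grid, let $\mu_K$ be the measure of the elements that lie in $S_x$ for exactly the grid points $x\in K$. Let $X$ be the finite set of pairs $(K,x)$ with $\mu_K>0$ and $x\in\mathbb Z_M^d$. Give $(K,x)$ the weight $\mu_K/M^d$. Integrals and inner products below use these weights.

The group acts on $X$ by translating $x$, and we write $\phi_g=\phi(\cdot+g)$. Let $f(K,x)$ be $1$ if $x\in K$ and $0$ otherwise. Then $\int f=1$.

There are two kinds of steps. The *short* steps $g=\pm e_i$ have rate $\nu(g)=R/(2d)$. The *long* steps $g=\pm2e_i$ have rate $\nu(g)=2^{-p}R/(2d)$. Define

$$A\phi=\sum_{g\text{ short}}\nu(g)(\phi-\phi_g),\qquad B\phi=\sum_{g\text{ long}}\nu(g)(\phi-\phi_g),$$

and, for $s,t\ge0$,

$$H(s,t)=\langle f,e^{-sA-tB}f\rangle=E\,\mu(S_x\cap S_{x+W}).$$

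Here $x$ is uniform, and $W$ is the sum of the short steps taken in time $s$ and the long steps taken in time $t$.

The operators $A$ and $B$ commute and are positive semidefinite. Hence

$$H(s,t)=E\,e^{-s\lambda_A-t\lambda_B}\tag{1}$$

for a pair of nonnegative random variables $(\lambda_A,\lambda_B)$. In particular, $\ell(t)=-\ln H(t,t)$ is concave and $\ell(0)=0$.

**LEMMA 2.** *For large $M$, we have $H(2,2)\ge p_1/4$, and $H(s,t)\le3/n$ whenever $s+t=4\Lambda$.*

**Proof:** Regard $W$ as a vector in $\mathbb Z^d$. The probability that $x+W$ wraps around tends to $0$ as $M\to\infty$, uniformly for $s+t\le4\Lambda$.

The coordinates of $W$ are independent. Each receives a Poisson number of steps, with mean at most $\lambda=R(s+t)/d=O(\epsilon/C)$. Let $\tilde W_i=|W_i|^p$ if coordinate $i$ receives exactly one step, and $\tilde W_i=0$ otherwise. Then $0\le\tilde W_i\le4$ and $\lambda e^{-\lambda}\le E\tilde W_i\le\lambda$. The event of two or more steps contributes $O(\lambda^2)$ to both $E|W_i|^p$ and $E|W_i|^{2p}$.

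For $s=t=2$ and large $C$, the variable $\|W\|_p^p$ has mean at most $4R(1+\epsilon/2)$ and variance $O(R)$. By Chebyshev's inequality, it is at most $4R(1+\epsilon)$ with probability at least $1/2$. In that case the pair is near.

For $s+t=4\Lambda$, the sum $\sum_i\tilde W_i$ has mean at least $4R\Lambda(1-\epsilon)\ge4R$. By the Chernoff bound, it exceeds $4R\Lambda(1-\epsilon)^2=4R(1+\epsilon)c^p$ except with probability at most $e^{-\epsilon^2R/2}=1/n$. In that case the pair is far. ∎

### 4.2 Proof of Theorem 1

Concavity alone gives $\ell(1)-\ell'(1)\ge0$. The next statement strengthens this.

**THEOREM 3.** *Let $1<p\le2$ and $\kappa\ge1$. Suppose that $H(s,t)\le e^{-\kappa(s+t)}$ for $s+t\le3$, and that $H(1,1)\ge e^{-2\kappa}/\kappa$. Then*
$$\ell(1)-\ell'(1)\ge\ln\big((p-1)\sqrt\kappa\big)-O(1).$$

Take $\kappa=\ln(n/3)/(4\Lambda)$, so that $4\kappa\ge\rho\ln n-5$. By Lemma 2 and Jensen's inequality applied to (1), we have $H(s,t)\le e^{-\kappa(s+t)}$ whenever $s+t\le4\Lambda$. Thus $\Delta(t)=\ell(t)-2\kappa t$ is concave and nonnegative on $[0,2\Lambda]$.

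Put $\Gamma=\Delta(2)/(1-1/\Lambda)\ge0$. By concavity,

$$\Delta'(1)\ge\Delta(2)-\Delta(1)\ge-\frac{\Delta(2)}{2\Lambda-2}.$$

It follows that

$$\Delta(1)\le\Gamma,\qquad \ell(1)-\ell'(1)=\Delta(1)-\Delta'(1)\le\Gamma .$$

We claim that

$$\Gamma\ge\ln\big(1+(p-1)_+\sqrt\kappa\big)-O(1).$$

This is immediate if $p\le1$, if $\kappa<1$, or if $\Gamma\ge\ln\kappa$. Otherwise $\Delta(1)\le\ln\kappa$, so Theorem 3 applies. Together with $\Gamma\ge0$ it gives the claim.

Finally, Lemma 2 gives

$$\ln(4/p_1)\ge\ell(2)=4\kappa+(1-1/\Lambda)\Gamma\ge4\kappa+(1-\rho)\Gamma\ge\ln L^*-O(1).\qquad∎$$

## 5. CONCLUSIONS

We have found the optimal number of tables for data-independent LSH in high-dimensional $l_p$, for $0<p\le2$, up to an absolute constant. The result has the following limits.

- It concerns schemes that apply one data-independent rule to both data and queries. Data-dependent hashing achieves smaller exponents [3].
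- Some lower bound on the dimension is necessary [15], but we have not optimized the condition $d\ge Cc^p\ln^4n$.
- Theorem 2 optimizes collision probabilities only. It does not by itself give a faster data structure.
- When $L^*$ is bounded, an estimate up to a constant factor does not determine the best exponent.

## APPENDIX

## A. PROOF OF THEOREM 3

We study the walk conditioned to start and end in the same bucket. Conditioned processes were used to prove anti-concentration in Gaussian space by Eldan and Lee [7] and Lehec [11]. The entropy computation in Lemma 3 is of a kind familiar from Schrödinger bridges [12]. No result from these papers is needed, and all integrals over $X$ are finite sums.

Let $G=A+B$ and $U_t=e^{-tG}f$, which is strictly positive for $t>0$. Put

$$H_1=H(1,1),\qquad \kappa_1=\ell'(1),\qquad J=\ell(1)-\ell(\tfrac12)-\kappa_1/2,$$

$$u=U_{1/2}/H(\tfrac12,\tfrac12),\qquad Z=\int u^2=e^{2\ell(1/2)-\ell(1)} .$$

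Concavity gives $J\ge0$ and $\kappa_1\le\ell(1)\le3\kappa$. Since $\ell(1)-\ell'(1)=\ln Z+2J$, it suffices to prove that

$$(1+J)Z=\Omega\big((p-1)\sqrt\kappa\big).\tag{2}$$

We abbreviate $D=(1+J)\sqrt\kappa$.

**The conditioned walk.** For $t\in[1/4,3/8]$, let $\tau=1/2-t$. Take $y\in X$ according to its weight, and take independent Poisson counts $N_g,N'_g$ with means $\tau\nu(g)$. Set

$$x=y+\sum_g gN_g,\qquad y'=x+\sum_g gN'_g .$$

Reweight this measure by $U_t(y)U_t(y')/H_1$. The result is a probability distribution, and $E$ denotes its expectation. The point $y$ has density $U_tU_{1-t}/H_1$, and $x$ has density $u^2/Z$. Define

$$\xi_g=\frac{u(x+g)}{u(x)},\qquad \xi'_g=\frac{U_{1-t}(y+g)}{U_{1-t}(y)} .$$

Translations commute with $G$, so $E[\xi_g\mid y]=\xi'_g$.

The proof of (2) rests on three lemmas. The first says that these ratios change little between $y$ and $x$.

**LEMMA 3.** *For some $t\in[1/4,3/8]$,*
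$$E\sum_g\nu(g)\big(\sqrt{\xi'_g}-1\big)^2\le3\kappa,\qquad E\sum_g\nu(g)\big(\sqrt{\xi_g}-\sqrt{\xi'_g}\big)^2=O(D).$$

**Proof:** For $t\in[1/4,1/2]$, write $\alpha=U_t$ and $\beta=U_{1-t}$. On a directed edge with step $g$, define

$$m=\sqrt{\alpha\alpha_g\beta\beta_g},\qquad \eta=\tfrac12\ln\frac{\alpha_g\beta_g}{\alpha\beta},\qquad \delta=\tfrac12\ln\frac{\alpha\beta_g}{\alpha_g\beta}.$$

Reversing the edge preserves $m$ and changes the signs of $\eta$ and $\delta$. For a function $\phi$ on edges, let $[\phi]=H_1^{-1}\sum_g\nu(g)\int m\phi$. Then

$$\kappa_1=\langle\alpha,G\beta\rangle/H_1=[\cosh\eta-\cosh\delta].\tag{3}$$

Consider $I(t)=H_1^{-1}\int\alpha\beta\ln(\beta/\alpha)$. The derivatives of $\alpha$ and $\beta$ in $t$ are $-G\alpha$ and $G\beta$. Averaging each edge with its reversal gives

$$I'(t)=H_1^{-1}\int(\alpha G\beta-\beta G\alpha)\ln\frac\beta\alpha+2\kappa_1=2[\delta\sinh\delta]+2\kappa_1 .$$

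We have $I(1/2)=0$, and Jensen's inequality gives

$$-I(1/4)\le\ln\Big(H_1^{-1}\int U_{1/4}^2\Big)=\ell(1)-\ell(\tfrac12).$$

Hence $\int_{1/4}^{1/2}2[\delta\sinh\delta]\,dt\le J$. Fix $t\in[1/4,3/8]$ with $[\delta\sinh\delta]\le4J$.

Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. Edge reversal gives

$$E\sum_g\nu(g)\,\mathrm{kl}(\xi_g,1)=\kappa_1,\qquad E\sum_g\nu(g)\,\mathrm{kl}(\xi'_g,1)=\kappa_1+[(\eta+\delta)\sinh\delta].$$

Since $E[\xi_g\mid y]=\xi'_g$, the first quantity minus the second equals $E\sum_g\nu(g)\,\mathrm{kl}(\xi_g,\xi'_g)$. This is nonnegative, which proves the first claim. It is also at most $[\,|\eta\sinh\delta|\,]$.

For $0<z\le1/2$,

$$|\eta\sinh\delta|\le z^{-1}\delta\sinh\delta+2z(\cosh\eta-1).$$

Indeed, if $|\delta|\ge z|\eta|$, the first term suffices. Otherwise the left side is at most $2z|\eta|\sinh(|\eta|/2)\le4z\sinh^2(\eta/2)$, which is the second term.

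By (3) and the inequality $\cosh\delta-1\le\frac12\delta\sinh\delta$, we have $[\cosh\eta-1]\le3\kappa+2J$. Taking $z=1/(2\sqrt\kappa)$ proves the second claim. ∎

Call $\Phi:(0,\infty)^2\to[-1,1]$ *admissible* if $\Phi(1,1)=0$, if $\Phi(\xi,\zeta)=0$ for $\xi\ge2$, and if $\Phi$ is $5$-Lipschitz in each of $\sqrt\xi$ and $\sqrt\zeta$.

**LEMMA 4.** *Let $\phi:X\to[0,2]$, and let $\Phi^g$ be admissible for each step $g$. Put $Q=Z^{-1}\sum_g\nu(g)\int uu_g(\phi_g-\phi)^2$. Then*
$$\Big|Z^{-1}\sum_g\nu(g)\int uu_g(\phi_g-\phi)\,\Phi^g\Big(\frac{u_g}{u},\frac{u_{-g}}{u}\Big)\Big|=O\big(\sqrt\kappa+\sqrt{QD}\big).$$

**Proof:** Use the value of $t$ from Lemma 3. Let $v_g=\Phi^g(\xi_g,\xi_{-g})$ and $v'_g=\Phi^g(\xi'_g,\xi'_{-g})$. The sum to be bounded is

$$E\sum_g\nu(g)\,\xi_g\,\big(\phi(x+g)-\phi(x)\big)\,v_g .\tag{4}$$

We first replace $v_g$ by $v'_g$. We have

$$\xi_g(v_g-v'_g)^2=O\Big(\big(\sqrt{\xi_g}-\sqrt{\xi'_g}\big)^2+\big(\sqrt{\xi_{-g}}-\sqrt{\xi'_{-g}}\big)^2\Big).$$

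For $\xi_g\le4$ this is the Lipschitz condition. For $\xi_g>4$ the left side vanishes unless $\xi'_g<2$, and then $\xi_g=O\big((\sqrt{\xi_g}-\sqrt{\xi'_g})^2\big)$. By Cauchy–Schwarz and Lemma 3, the replacement changes (4) by $O(\sqrt{QD})$.

A Poisson variable $N$ with mean $\lambda$ satisfies $E[N\chi(N)]=\lambda E[\chi(N+1)]$ for bounded $\chi$. Applying this before the reweighting gives

$$E[\phi(x)N_g\mid y]=\tau\nu(g)\,E[\xi_g\phi(x+g)\mid y],$$

$$E[\phi(x)N'_g\mid y]=\tau\nu(g)\,E[\xi_g\phi(x)\mid y].$$

Since $v'_g$ depends only on $y$, the modified sum equals

$$\tau^{-1}E\Big[\phi(x)\sum_g v'_g(N_g-N'_g)\Big].$$

The reweighting depends only on $y$ and the totals $N_g+N'_g$. Given these, each step belongs to $N$ or to $N'$ according to an independent fair coin. Therefore

$$E\Big(\sum_gv'_g(N_g-N'_g)\Big)^2=E\sum_g(v'_g)^2(N_g+N'_g)=2\tau\,E\sum_g\nu(g)\,\xi'_g\,(v'_g)^2 .$$

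This is $O(\kappa)$ by admissibility and Lemma 3. Since $\tau\ge1/8$, Cauchy–Schwarz completes the proof. ∎

The third lemma takes the place of the triangle inequality for functions that are not indicators. For positive arguments, define

$$\gamma(b)=\frac{b^2}{(1+b)^2},\qquad F(b)=\int_0^b\frac{3+z}{(1+z)^3}\,dz,\qquad Y(a,b)=\frac{\min(a,b)\,(a-b)^2}{(1+a)(1+b)},$$

$$T(a,b,a')=\big(\gamma(a)-\gamma(b)\big)(b-a')+\big(\gamma(b)-\gamma(a')\big)(a-b).$$

The function $\Phi_*(\xi,\zeta)=(1-2|\xi-1|)_+(1-2\zeta)_+$ is admissible. Put

$$P(a,b,a')=ab\,\big(F(a)-F(b)\big)\,\Phi_*(a/b,\,a'/b).$$

**LEMMA 5.** *For all $a,b,a'>0$,*
$$T(a,b,a')\le P(a,b,a')+P(a',b,a)+O\big(Y(a,b)+Y(a',b)\big).$$

The proof is in Appendix B. We now prove (2) in three steps.

**Step 1: bounding the error terms.** Let $\mathcal Y=Z^{-1}\sum_g\nu(g)\int Y(u,u_g)$. We have $0\le F\le2$ and $(1+z)^{-2}\le F'(z)\le3(1+z)^{-2}$. Hence, for $a>b$,

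$$ab\big(F(a)-F(b)\big)^2\le9Y(a,b),\qquad ab\big(F(a)-F(b)\big)(1-b/a)\ge Y(a,b).$$

Apply Lemma 4 with $\phi=F(u)$ and the admissible function $\Phi^g(\xi,\zeta)=-(1-\xi)_+$. Here $Q\le9\mathcal Y$, and the left side is at least $\mathcal Y/2$. Thus $\mathcal Y=O(\sqrt\kappa+\sqrt{\mathcal YD})$, which gives $\mathcal Y=O(D)$.

**Step 2: comparing long and short steps.** Write each long edge as two consecutive short edges and expand. This gives

$$2^p\langle\gamma(u),Bu\rangle-2\langle\gamma(u),Au\rangle=\frac12\sum_{g\text{ short}}\nu(g)\int T(u_g,u,u_{-g}).\tag{5}$$

Bound $T$ by Lemma 5. The terms involving $Y$ contribute $O(\mathcal YZ)$. The two terms involving $P$ contribute equally, by the symmetry $g\mapsto-g$. To bound them, use Lemma 4 with $\phi=F(u)$, taking $\Phi^g=\Phi_*$ on short steps and $\Phi^g=0$ on long steps. By Step 1, the quantity (5) is at most $O(DZ)$.

**Step 3: using the hypotheses on $H$.** By (1) and the inequality $z^2\le e^z+e^{-z}$,

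$$\|(A-\kappa)U_{1/2}\|^2\le e^{-\kappa}H(0,1)+e^{\kappa}H(2,1)\le2e^{-2\kappa}\le2\kappa H_1 .$$

Thus $\|(A-\kappa)u\|^2\le2\kappa Z$, and the same holds for $B$. Since $0\le\gamma(u)\le u$, the quantity (5) is at least

$$(2^p-2)\,\kappa\int u\gamma(u)-6\sqrt{2\kappa}\,Z .$$

The function $z\gamma(z)$ is convex, and $\int f=\int fu=1$. By Jensen's inequality,

$$\int u\gamma(u)\ge\int f\,u\gamma(u)\ge1/4 .$$

Also $2^p-2\ge p-1$. Comparing with Step 2, we get $(p-1)\kappa=O(DZ)$, which is (2). ∎

## B. TWO ELEMENTARY ESTIMATES

**Proof of Lemma 5:** Both sides are symmetric in $a$ and $a'$, so assume $a\ge a'$. Then $P(a',b,a)=0$. Write $\xi=a/b$, $\zeta=a'/b$ and $P=P(a,b,a')$. Since $\gamma$ is increasing, $T\le0$ unless $a>b>a'$.

**Case 1:** $\xi\le1/2$. Here $P=0$ and $T\le0$.

**Case 2:** $\xi\ge3/2$. Here $P=0$ and $a\le3(a-b)$. Hence

$$T\le b\big(\gamma(a)-\gamma(b)\big)+\gamma(b)(a-b)\le\frac{3ab(a-b)}{(1+a)(1+b)}\le9Y(a,b).$$

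**Case 3:** $1/2<\xi<3/2$. Let $w=b\gamma(b)$ and $\lambda=1/(1+b)\in(0,1)$. Then $Y(a,b)\ge w(\xi-1)^2/3$. Direct substitution gives

$$r(z):=\frac{\gamma(zb)}{\gamma(b)}=\Big(\frac{z}{\lambda+(1-\lambda)z}\Big)^2,\qquad \frac{b^3F'(zb)}{w}=\frac{3\lambda+(1-\lambda)z}{(\lambda+(1-\lambda)z)^3}.$$

On $[1/2,3/2]$, both functions and their first two derivatives are bounded uniformly in $\lambda$. Moreover $r(1)=1$, $r'(1)=2\lambda$, and

$$T/w=(r(\xi)-1)(1-\zeta)+(1-r(\zeta))(\xi-1).$$

Suppose that $\zeta\ge1/2$. Then $P=0$ and $T=O(w|\xi-1||\zeta-1|)$. The claim follows because $Y(a',b)\ge w(\zeta-1)^2/3$.

Suppose that $\zeta<1/2$. Let $s=\sqrt{r(\zeta)}\in[\zeta,1]$, so that $Y(a',b)=ws(1-\zeta)^2\ge ws^2/4$. By Taylor's theorem, each of $T/w$ and $P/w$ equals

$$(1+2\lambda)(\xi-1)+O\big((\xi-1)^2+s|\xi-1|\big).$$

Thus $|T-P|=O\big(w(\xi-1)^2+ws^2\big)$, as required. ∎

**Proof of Lemma 1:** For $p=2$, we have $\mathcal E(\theta)=\int|\psi_\theta'|^2=(1+\theta^2)\int(\psi')^2$, so $\sigma=1$ works.

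For $p<2$, Plancherel's theorem shows that $\mathcal E(\theta)$ is a constant multiple, depending only on $p$, of

$$\iint|\psi_\theta(x)-\psi_\theta(y)|^2\,|x-y|^{-1-p}\,dx\,dy .$$

With $a=\psi(x)$ and $b=\psi(y)$, the squared difference is

$$(a-b)^2+2ab\big(1-\cos(\theta\ln(a/b))\big),$$

where the second term is $0$ if $ab=0$. The stated inequalities therefore hold with

$$\sigma^2=\frac{\iint ab\ln^2(a/b)\,|x-y|^{-1-p}}{\iint(a-b)^2\,|x-y|^{-1-p}},$$

provided that the denominator is finite.

Let $q=p-1$ and drop the normalization of $\psi$. (A power-law edge is suggested by the ground states of the fractional Hardy inequality [4].) Put $S=\int_0^{1/2}x^{2q-p}\,dx$, which is finite because $p>1$.

Pairs with exactly one point in $(0,1)$ contribute between $4S/p$ and $8S/p$ to the denominator.

For pairs inside $(0,1)$, fold the interval at $1/2$. This preserves $a$ and $b$ and does not increase $|x-y|$. Substituting $y=tx$ for $y<x$, we see that these pairs contribute at most

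$$8S\int_0^1(1-t^q)^2(1-t)^{-1-p}\,dt<\infty$$

to the denominator. In the same way, the numerator is at most

$$8q^2S\int_0^1(\ln t)^2(1-t)^{-1-p}\,dt .$$

For $p\le3/2$, the last integral is bounded by an absolute constant, so $\sigma=O(q)$. For $p>3/2$, the inequality $ab\ln^2(a/b)\le(a-b)^2$ gives $\sigma\le1\le2q$. ∎
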